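# The Minimax Regret of AUC Optimization with a Reject Option

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking system with a reject option may leave a pair of instances unordered at a fixed cost. Shen, Yang, and Gao (2020) gave an online algorithm for this problem with a square-root regret bound, tuned by the norm and the loss of the best predictor, and asked for tighter bounds. This work determines the minimax regret of their problem, up to a universal constant, jointly in the horizon, dimension, regularization parameter, reject cost, and the norm and loss of the best predictor. The rate is $K\ln(1+B/K)$, where $B$ is at most the earlier bound and $K$ is an effective dimension. One algorithm attains this rate in a single pass, without knowing the horizon, the norm or the loss. It rests on a rule that combines learners of unboundedly many scales with no logarithmic overhead. The matching lower bound holds when the dimension is at least two, the regularization parameter is at most one, and the norm bound is at least the target margin.

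## Introduction

In applications such as medical screening, one class is rare and a wrong decision is expensive. The first fact suggests evaluating a predictor by the Area Under the ROC Curve (AUC), and the second suggests allowing it to abstain (Chow 1970). Shen, Yang, and Gao (2020) joined the two by charging a cost $d$ for each pair left unranked. They derived convex losses $\mathcal L_t$ on $\mathbb R^m$ with regularization parameter $\lambda$, and their Theorem 3 shows that a gradient method, AUCRO, satisfies

$$\mathrm{Reg}_T:=\sum_{t=1}^T\mathcal L_t(\mathbf w_{t-1})-\sum_{t=1}^T\mathcal L_t(\mathbf w_*)\le 2\theta D^2+D\sqrt{2\theta TL^*}.\tag{1}$$

Here $\theta=4+\lambda$, and the minimizer $\mathbf w_*$ has norm at most $D$ and cumulative loss $TL^*$. The stepsize depends on both $D$ and $TL^*$.

They also noted that strong convexity gives regret logarithmic in $T$. This does not settle the rate, since the known coefficients of $\ln T$ can be too large by a polynomial factor. Adapting to an unknown $D$ is a further difficulty. The learner commits to a vector before the instance arrives, so trying a vector of norm $\rho$ can cost order $\rho^2$ in a single round.

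Our contributions are as follows:

- We give a one-pass algorithm with no tuning parameters and regret $O(K\ln(1+B/K))$, with $K$ and $B$ defined in Eqn. (5). In the typical range, $K$ is of order $\min\{mD^2,1/\lambda\}$, and $B$ never exceeds the bound in Eqn. (1) (Theorem 4).
- We show that learners of radii $1,2,4,\ldots$ can be averaged so that the regret to the learner of radius $\rho$ is $O(\rho^2)$, for all radii at once (Lemma 3). A factor $\ln\rho$ here would lose the optimal rate.
- We prove a matching lower bound for all algorithms, under the hypotheses of Eqn. (1) on the unconstrained minimizer (Theorem 7).

## Related Work

Zhao et al. (2011) studied online AUC optimization with buffers. Gao et al. (2016) observed that class means and covariances suffice for the square loss, and proved a bound of the form (1). Luo, Cheng, and Zhang (2025) obtained logarithmic regret for a different, regularized surrogate.

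Hazan, Agarwal, and Kale (2007) proved logarithmic regret for strongly convex and for exp-concave losses. Bounds in terms of the optimal loss were developed by Srebro, Sridharan, and Tewari (2010) and by Orabona, Cesa-Bianchi, and Gentile (2012), who also gave lower bounds for specific losses. Universal algorithms adapt to the type of curvature (Wang et al. 2020; Yang et al. 2026), with guarantees that depend on the diameter of a bounded domain. Jacobsen and Cutkosky (2023) handled unbounded domains and losses, with regret of order $\sqrt T$.

Mayo, Hadiji, and van Erven (2022) adapted to the comparator norm in least-squares regression. Their learner sees the features first and clips its prediction, which our protocol does not allow. Multi-scale expert algorithms (Bubeck et al. 2017; Foster et al. 2017; Chen, Luo, and Wei 2021) are the closest relatives of Lemma 3. They treat general losses, and their worst-case bounds contain $\sqrt T$ and logarithmic factors.

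Our hard streams mix frequent short vectors with rare long ones, in the spirit of Shamir (2015) and Vaškevičius and Zhivotovskiy (2023). Their analysis follows the Bayesian approach of Vovk (2001), using the van Trees inequality as in (Gaillard et al. 2019).

The next section fixes notation. We then describe the algorithm, prove the upper and lower bounds, and compare them with earlier guarantees.

## Preliminaries

Fix $d\in(0,1/2]$ and $\lambda\ge0$, and let $\kappa=d/(1-d)$. In round $t$ the learner chooses $\mathbf w_{t-1}\in\mathbb R^m$ and then receives $(\mathbf x_t,y_t)$ with $\|\mathbf x_t\|\le1$ and $y_t\in\{-1,+1\}$. Let $I_t=\{i<t:y_i\ne y_t\}$ and $\mathbf z_{ti}=y_t(\mathbf x_t-\mathbf x_i)$. The loss of Shen, Yang, and Gao (2020) is zero if $I_t=\emptyset$. Otherwise we call the round *active*, and

$$\mathcal L_t(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\sum_{i\in I_t}\frac{d(1-\ln\kappa-\mathbf w^\top\mathbf z_{ti})^2+(1-d)(1+\ln\kappa-\mathbf w^\top\mathbf z_{ti})^2}{2|I_t|}.$$

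Define the target margin $\alpha=1+(1-2d)\ln\kappa$, and let $c_d=2d(1-d)\ln^2\kappa$. Each numerator equals $(\alpha-\mathbf w^\top\mathbf z_{ti})^2+2c_d$. If $\alpha=0$, playing $\mathbf 0$ has zero regret, so we assume $\alpha\neq0$. In active rounds,

$$\mathcal L_t(\alpha\mathbf v)=\alpha^2\ell_t(\mathbf v)+c_d,\qquad \ell_t(\mathbf v)=\frac\lambda2\|\mathbf v\|^2+\sum_{i\in I_t}\frac{(1-\mathbf v^\top\mathbf z_{ti})^2}{2|I_t|}.\tag{2}$$

A stream with $n$ active rounds is a *$(D,L)$-stream* if $\sum_t\mathcal L_t$ has a minimizer $\mathbf w_*$ over $\mathbb R^m$ with

$$\|\mathbf w_*\|\le D\qquad\text{and}\qquad\sum\nolimits_t\mathcal L_t(\mathbf w_*)-nc_d\le L.$$

Under the hypotheses of Eqn. (1), we may take $L=TL^*-nc_d$.

We can write $\ell_t(\mathbf v)=\frac12\|U_t\mathbf v-\mathbf o_t\|^2$, where $\|\mathbf o_t\|=1$ and the Hessian $H_t=U_t^\top U_t$ satisfies $\lambda I\preceq H_t\preceq\theta I$. Hence $\sqrt{\ell_t}$ is convex, and for $\mathbf g=\nabla\ell_t(\mathbf v)$,

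$$\big|\sqrt{2\ell_t(\mathbf v)}-1\big|\le\sqrt\theta\|\mathbf v\|,\qquad \mathbf g\mathbf g^\top\preceq2\ell_t(\mathbf v)H_t,\qquad\|\mathbf g\|^2\le2\theta\ell_t(\mathbf v).\tag{3}$$

Since $\|\mathbf z_{ti}\|\le2$, we also have

$$2\ell_t(\mathbf v)\ge\lambda\|\mathbf v\|^2+(1-2\|\mathbf v\|)_+^2\ge\lambda/\theta.\tag{4}$$

Our rate is $\Lambda(K,B)=K\ln(1+B/K)$, where

$$K=\min\Big\{m(\alpha^2+\theta D^2),\ \frac{\theta\alpha^2}\lambda\Big\},\qquad B=\min\Big\{2\theta D^2+D\sqrt{2\theta L},\ \alpha^2T,\ |\alpha|\sqrt{\frac{\theta L}\lambda}\Big\}.\tag{5}$$

Every quotient by $\lambda=0$ is read as $+\infty$. The function $\Lambda$ is nondecreasing in each argument and homogeneous of degree one, and

$$\tfrac12\min\{K,B\}\le\frac{KB}{K+B}\le\Lambda(K,B)\le B.\tag{6}$$

We write $\lesssim$ and $\gtrsim$ for inequalities up to universal constants.

## Adaptive AUC Optimization with a Reject Option

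Inactive rounds form an initial segment of the stream. In them we play $\mathbf 0$ and only update the class statistics. Number the active rounds $1,\ldots,n$, and let $Q_t=\sum_{i\le t}\ell_i$, with Hessian $A_t$. If $\mathbf c$ and $\Gamma$ are the mean and covariance of the earlier instances with label $-y_t$, then

$$\ell_t(\mathbf v)=\tfrac12\big(1-y_t\mathbf v^\top(\mathbf x_t-\mathbf c)\big)^2+\tfrac12\mathbf v^\top(\Gamma+\lambda I)\mathbf v.$$

Thus $Q_t$ can be maintained in one pass, as in (Gao et al. 2016).

**Base learners.** The learner with radius $\rho>0$ and starting round $s$ works on $\mathcal W_\rho=\{\mathbf v:\sqrt\theta\|\mathbf v\|\le\rho\}$. It sets $X_{s-1}=2\rho^2+\rho$ and plays $\mathbf v_{t-1}$ in each round $t\ge s$, where

$$a_t=\frac{\theta X_t}{\rho^2},\qquad F_t(\mathbf v)=Q_t(\mathbf v)+\frac{a_t}2\|\mathbf v\|^2,\qquad \mathbf v_t=\arg\min_{\mathbf v\in\mathcal W_\rho}F_t(\mathbf v).\tag{7}$$

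With $\mathbf g_t=\nabla\ell_t(\mathbf v_{t-1})$, it updates

$$X_t=X_{t-1}+\delta_t,\qquad\delta_t=\tfrac12\mathbf g_t^\top(a_{t-1}I+A_t)^{-1}\mathbf g_t.\tag{8}$$

This is follow-the-regularized-leader, tuned in the manner of AdaHedge (de Rooij et al. 2014).

**Combining the learners.** For $j\ge0$, learner $j$ has radius $2^j$ and starting round $4^j$. Let $\mathbf v^j$ be its current vector. Let $R_j$ be our cumulative $\ell$-loss minus its own over the rounds since it started, with $R_j=0$ before then. For $j\ge J\ge0$, define

$$E_{J,j}=2^{J-j-4}\exp\Big(\frac{R_j}{2^{11+J+j}}\Big),\qquad Z_J=Z_{J-1}^{1/4}+E_{J,J},\qquad\Phi_J=Z_J+\sum_{j>J}E_{J,j},\tag{9}$$

with $Z_{-1}=0$. The learners that have not started contribute a geometric series to $\Phi_J$. The learners up to level $j$ are merged into

$$\mathbf u^0=\mathbf v^0,\qquad\mathbf u^j=\big(Z_{j-1}^{1/4}\mathbf u^{j-1}+E_{j,j}\mathbf v^j\big)/Z_j\in\mathcal W_{2^j}.\tag{10}$$

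**Algorithm 1** Adaptive AUC optimization with a reject option

**Input:** the reject cost $d$ and the regularization parameter $\lambda$.

**For** each active round $t=1,2,\ldots$:

1. Set $N=\lfloor\log_4t\rfloor$, and compute $\mathbf v^j$ and $\mathbf u^j$ for $j\le N$.
2. Let $J$ be the largest index in $\{0,\ldots,N\}$ with $\Phi_J\le1$.
3. Form probabilities $p_J\propto Z_J$ and $p_j\propto2^{J-j}E_{J,j}$ for $J<j\le N$.
4. Play $\alpha\mathbf v$, where $\mathbf v=p_J\mathbf u^J+\sum_{J<j\le N}p_j\mathbf v^j$.
5. Receive the instance, and update the class statistics and $Q_t$.
6. For $j\le N$, add $\ell_t(\mathbf v)-\ell_t(\mathbf v^j)$ to $R_j$ and apply Eqn. (8).

All learners share $Q_t$, so the memory is $O(m^2+m\ln T)$. A round needs one eigendecomposition of $A_t$ and one scalar root search per learner. This is more than the $O(m^2)$ time of AUCRO.

## Main Theoretical Analysis

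By Eqn. (2) and homogeneity, we may divide $D$ by $|\alpha|$, and divide $L$ and the regret by $\alpha^2$. All proofs therefore use the losses $\ell_t$ and take $\alpha=1$ in Eqn. (5).

### Upper Bound

We begin with a single base learner. Its analysis combines two standard tools, the determinant argument of Hazan, Agarwal, and Kale (2007) and the self-bounding property of smooth losses (Srebro, Sridharan, and Tewari 2010).

**Lemma 1.** *For the learner with radius $\rho$ and starting round $s\le n$, let $S_t=\sum_{i=s}^t\ell_i(\mathbf v_{i-1})$. Then $S_t\le t$. Moreover, for every $\mathbf u\in\mathcal W_\rho$,*

$$S_n-Q_n(\mathbf u)\le12\rho^2+6\rho+12\Lambda(k,b),$$

*where $k=\min\{m(1+\rho^2),\theta/\lambda\}$ and $b=2\rho^2+\rho\sqrt{2Q_n(\mathbf u)}$.*

*Proof.* Let $G=1+\rho^2$, so that $\ell_t\le G$ on $\mathcal W_\rho$. From Eqn. (3) and $a_{t-1}\ge\theta(2+1/\rho)$,

$$\delta_t\le\frac{\ell_t(\mathbf v_{t-1})}{2+1/\rho}\le\min\Big\{\frac{\ell_t(\mathbf v_{t-1})}2,\ X_{s-1}\Big\}.\tag{11}$$

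Put $\Delta=\mathbf v_t-\mathbf v_{t-1}$. Optimality gives $\nabla F_{t-1}(\mathbf v_{t-1})^\top\Delta\ge0$. Since $F_t\ge F_{t-1}+\ell_t$,

$$F_t(\mathbf v_t)-F_{t-1}(\mathbf v_{t-1})\ge\ell_t(\mathbf v_{t-1})+\mathbf g_t^\top\Delta+\tfrac12\Delta^\top(a_{t-1}I+A_t)\Delta\ge\ell_t(\mathbf v_{t-1})-\delta_t.$$

Summing and using $F_{s-1}\ge0$ gives $S_t\le F_t(\mathbf u)+\sum_{i=s}^t\delta_i$. For $\mathbf u=\mathbf 0$, Eqn. (11) yields $S_t\le t/2+S_t/2$, which is the first claim. For general $\mathbf u$, with $X=X_n$, we obtain

$$S_n\le Q_n(\mathbf u)+\tfrac32X.\tag{12}$$

We next show that, for every $a>0$,

$$\sum_{t:\,a_{t-1}\ge a}\delta_t\le\Lambda(k,\theta S_n/a).\tag{13}$$

Let $M_t=aI+\sum_{i=s}^t\mathbf g_i\mathbf g_i^\top/(2G)$. By Eqn. (3), $M_t\preceq aI+A_t$, so each term in the sum satisfies

$$\delta_t\le\tfrac12\mathbf g_t^\top M_t^{-1}\mathbf g_t=G\Big(1-\frac{\det M_{t-1}}{\det M_t}\Big)\le G\ln\frac{\det M_t}{\det M_{t-1}}.$$

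As $\operatorname{tr}M_n\le am+\theta S_n/G$, the AM–GM inequality bounds the sum by $\Lambda(mG,\theta S_n/a)$. If $\lambda>0$, then $A_t\succeq\lambda tI\succeq\lambda S_tI$, and each term also satisfies

$$\delta_t\le\frac{\theta(S_t-S_{t-1})}{a+\lambda S_t}\le\frac\theta\lambda\ln\frac{a+\lambda S_t}{a+\lambda S_{t-1}}.$$

This bounds the sum by $\Lambda(\theta/\lambda,\theta S_n/a)$, and Eqn. (13) follows.

If $X\le4X_{s-1}$ or $X\le2\Lambda(k,b)$, the lemma follows from Eqn. (12). Otherwise, consider the first $t$ with $X_t\ge X/4$. By Eqn. (11), $X_t\le2X_{t-1}\le X/2$, so the later rounds contribute at least $X/2$ to $X$. Applying Eqn. (13) with $a=\theta X/(4\rho^2)$, and then Eqn. (12), gives

$$\frac X2\le\Lambda\Big(k,\frac{4\rho^2S_n}X\Big)\le\Lambda\Big(k,3b+\frac{2b^2}X\Big).$$

By Eqn. (6), $X\ge2kb/(k+b)$. With $x=b/k$, the right side is therefore at most $k\ln(1+4x+x^2)\le4k\ln(1+x)$. Hence $X\le8\Lambda(k,b)$, and Eqn. (12) gives the lemma. □

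The next lemma uses weights tilted by their learning rates, a device from (Gaillard, Stoltz, and van Erven 2014; van Erven and Koolen 2016). Its condition is only linear in the scale of a large learner.

**Lemma 2.** *Let $\ell=\ell_t$. Given finitely many vectors $\mathbf u_i$ and numbers $\phi_i,\gamma_i>0$, let $p_i\propto\phi_i/\gamma_i$ be probabilities. Put $\mathbf u=\sum_ip_i\mathbf u_i$, $r_i=\sqrt{\ell(\mathbf u_i)}$ and $\bar r=\sum_ip_ir_i$. If $\gamma_i\ge4\bar r\max\{\bar r,r_i\}$ for all $i$, then*

$$\sum\nolimits_i\phi_i\exp\big((\ell(\mathbf u)-\ell(\mathbf u_i))/\gamma_i\big)\le\sum\nolimits_i\phi_i.$$

*Proof.* Let $\xi_i=2\bar r(\bar r-r_i)/\gamma_i$. Then $\xi_i\ge-1/2$ and $\sum_i\phi_i\xi_i=0$. Convexity of $\sqrt\ell$ gives $\ell(\mathbf u)\le\bar r^2$, so

$$\frac{\ell(\mathbf u)-\ell(\mathbf u_i)}{\gamma_i}\le\xi_i-\frac{(\bar r-r_i)^2}{\gamma_i}\le\xi_i-\xi_i^2.$$

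It remains to apply $e^{\xi-\xi^2}\le1+\xi$, valid for $\xi\ge-1/2$. □

To use Lemma 2, we must keep the average scale of the mixture close to $2^J$. Choosing the largest feasible $J$ does this.

**Lemma 3.** *Step 2 of Algorithm 1 is always well defined, and $R_j\le2^{13}4^j$ for all $j$ at all times.*

*Proof.* We show by induction that some $J\le N$ has $\Phi_J\le1$. Initially $\Phi_0=1/8$. Consider a round with loss $\ell$, and let $J$ be the selected index.

We first claim that

$$\sum_{j=J}^Np_j2^j\le16\cdot2^J.\tag{14}$$

This is clear if $J=N$, so let $J<N$. For $j>J$ we have $E_{J+1,j}=2(2^{J-j-4}E_{J,j})^{1/2}$. Maximality of $J$ and the Cauchy–Schwarz inequality give

$$1<\Phi_{J+1}=Z_J^{1/4}+\sum_{j>J}E_{J+1,j}\le Z_J^{1/4}+2\sqrt{\Phi_J/16}\le Z_J^{1/4}+\tfrac12.$$

Thus $Z_J>1/16$. The left side of Eqn. (14) is at most $2^J\Phi_J/Z_J$, which proves the claim.

Let primes denote values after the round. For $j\le N$ we have

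$$Z_j'\le Z_j\exp\big((\ell(\mathbf v)-\ell(\mathbf u^j))/2^{11+2j}\big).\tag{15}$$

Indeed, equality holds for $j=0$. If Eqn. (15) holds for $j-1$, then with $\gamma=2^{11+2j}$,

$$Z_j'\le e^{(\ell(\mathbf v)-\ell(\mathbf u^j))/\gamma}\Big[Z_{j-1}^{1/4}e^{(\ell(\mathbf u^j)-\ell(\mathbf u^{j-1}))/\gamma}+E_{j,j}e^{(\ell(\mathbf u^j)-\ell(\mathbf v^j))/\gamma}\Big].$$

Since $\sqrt\ell\le\sqrt2\cdot2^j$ on $\mathcal W_{2^j}$, Lemma 2 bounds the bracket by $Z_j$.

Now apply Lemma 2 to $\mathbf u^J,\mathbf v^{J+1},\ldots,\mathbf v^N$, with weights $Z_J,E_{J,J+1},\ldots,E_{J,N}$ and $\gamma_j=2^{11+J+j}$. Its condition holds because $r_j\le\sqrt2\cdot2^j$ and, by Eqn. (14), $\bar r\le16\sqrt2\cdot2^J$. The terms with $j>N$ do not change. Together with Eqn. (15), this gives $\Phi_J'\le\Phi_J\le1$. As $N$ never decreases, the induction is complete.

Finally, suppose $\Phi_J\le1$. For $j\le J$, the recursion in Eqn. (9) gives $Z_j\le1$. Hence $E_{j,j}\le1$ and $R_j\le2^{11+2j}\cdot4\ln2$. For $j=J+i$ with $i\ge1$, the inequality $E_{J,j}\le1$ gives $R_j\le2^{11+2j}2^{-i}(4+i)\ln2$. Both bounds are at most $2^{13}4^j$. □

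**Theorem 4.** *There is a universal constant $C$ such that, simultaneously for all $T$, $L\ge0$ and $D\ge|\alpha|/\sqrt\theta$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le C\,K\ln(1+B/K)$$

*on every $(D,L)$-stream of length $T$. For $0<D<|\alpha|/\sqrt\theta$, the same bound is attained by playing $\alpha$ times the base learner with $\rho=\sqrt\theta D/|\alpha|$ and $s=1$.*

*Proof.* Assume $n\ge1$, since otherwise the regret is zero. Let $\mathbf v_*$ be the minimizer and $L_*=Q_n(\mathbf v_*)\le\min\{L,n/2\}$. Put $\rho=\max\{1,\sqrt\theta\|\mathbf v_*\|\}$ in the first case and $\rho=\sqrt\theta D$ in the second. Let $k$ and $b$ be as in Lemma 1 for this $\rho$ and $\mathbf u=\mathbf v_*$.

In both cases $\rho\le\sqrt\theta D$, and Eqn. (4) gives $\lambda n\rho^2\le2\theta L_*\le\theta n$. It follows that $\rho^2\le\min\{k,b\}$, that $k\le K$, and that

$$\min\{n,b\}\le\min\{n,2\rho^2\}+\rho\sqrt n\le(1+\sqrt2)\rho\sqrt n\le4\sqrt{\theta L/\lambda}.$$

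Hence $\min\{n,b\}\le4B$, and it suffices to prove

$$\mathrm{Reg}_T\lesssim\Lambda(k,\min\{n,b\}).\tag{16}$$

Consider Algorithm 1. By Lemmas 1 and 3 for learner $0$, its loss in the first $t$ active rounds is at most $t+2^{13}$. If $n<\rho^2$, then $n\le\min\{k,b\}$, and Eqn. (16) follows from Eqn. (6).

If $n\ge\rho^2$, then $b\le3n$. Choose $j$ with $\rho\le2^j<2\rho$. The rounds before $4^j$ cost at most $4^j+2^{13}$. By Lemmas 1 and 3 for learner $j$, the remaining rounds, if any, cost at most

$$L_*+(2^{13}+18)4^j+12\Lambda(4k,4b).$$

Thus $\mathrm{Reg}_T\lesssim\rho^2+\Lambda(k,b)\lesssim\Lambda(k,b)$, which gives Eqn. (16).

In the second case $\rho<1\le k$, and again $b\le3n$. Eqn. (3) gives $\sqrt{2L_*}\ge1-\rho$, so $\rho\le b$. Therefore $12\rho^2+6\rho\le18\min\{k,b\}$, and Lemma 1 with Eqn. (6) gives Eqn. (16). □

**Remark:** Since $\Lambda(K,B)\le B$, Theorem 4 recovers Eqn. (1) up to a universal factor for all parameter values. We have not optimized the constants. For $d<1/2$ we have $TL^*\ge nc_d$ with $c_d>0$, so Eqn. (1) grows at least as $\sqrt n$ even on separable data. The quantity $L$ excludes this contribution.

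### Lower Bound

Let $\mathcal R$ be the infimum, over all randomized algorithms, of the worst expected regret on a $(D,L)$-stream of length $T$. The algorithm may know all parameters and use unlimited memory. To bound $\mathcal R$ from below, it suffices to bound the expected regret of each deterministic algorithm under one distribution on such streams.

In the normalized units, assume $m\ge2$, $T\ge2$, $\lambda\le1$, $D\ge1$ and $\lambda\le L\le T$. Each stream below begins with enough copies of $(\mathbf 0,-1)$, at least one, to make its length $T$. A later instance $(\mathbf z,+1)$ then has loss

$$\ell(\mathbf v;\mathbf z)=\tfrac\lambda2\|\mathbf v\|^2+\tfrac12(1-\mathbf v^\top\mathbf z)^2.$$

The first lemma covers small optimal losses.

**Lemma 5.** *We have $\mathcal R\gtrsim b_0:=\min\{T,D^2,1/\lambda,\sqrt{L/\lambda}\}$.*

*Proof.* Take one positive instance $\mathbf z=\pm\mathbf e_1$ with a uniform sign. The learner's expected loss is at least $1/2$. The minimizer $\mathbf z/(1+\lambda)$ has norm at most $1$ and loss $\lambda/(2+2\lambda)\le\min\{L,1/4\}$. So $\mathcal R\ge1/4$, and we may assume $b_0\ge500$.

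Let $n=\lfloor b_0/500\rfloor$. Draw $\tau$ uniformly from $\{1,\ldots,2n\}$, and draw an independent uniform sign $\sigma$. Present $n$ positive instances, where $\mathbf z_t=(\sigma\mathbf e_2-\mathbf e_1)/\sqrt2$ if $t=\tau$ and $\mathbf z_t=\mathbf e_1/\sqrt n$ otherwise.

The vector $\mathbf u=\sqrt n\,\mathbf e_1+\sigma(\sqrt n+\sqrt2)\mathbf e_2$ has $\mathbf u^\top\mathbf z_t=1$ for all $t$, and $\|\mathbf u\|^2\le7n\le D^2$. Its total loss is

$$\lambda n\|\mathbf u\|^2/2\le3.5\lambda n^2\le\min\{L,n/128\}.$$

If $\lambda=0$, then $\mathbf u$ is a minimizer. If $\lambda>0$, the minimizer has norm at most $\|\mathbf u\|$, since $\mathbf u$ pays only the regularizer. So this is always a $(D,L)$-stream.

For $t\le n$, condition on $\tau\ge t$, an event of probability at least $1/2$. The learner's vector $\mathbf v$ is then fixed, and $\tau=t$ has conditional probability in $[1/(2n),1/2]$. If $v_1\le\sqrt n/2$, the case $\tau\neq t$ contributes at least $1/16$ to the expected loss. Otherwise the case $\tau=t$ contributes at least $(1+v_1/\sqrt2)^2/(4n)\ge1/32$. The total expected loss is thus at least $n/64$, and $\mathcal R\ge n/128$. □

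The second lemma gives the logarithmic term. A frequent short vector forces the learner to use a large weight, which amplifies the noise on rare long vectors.

**Lemma 6.** *There is a universal constant $C_1\ge10^6$ with the following property. Let $1\le h\le D$, and let the integers $q$ and $n$ satisfy*

$$1\le q\le m-1,\qquad\lambda qh^2\le1,\qquad C_1q^2h^2\le n\le\min\{L,(T-1)/2\}.$$

*Then $\mathcal R\gtrsim qh^2\ln\big(n/(q^2h^2)\big)$.*

*Proof.* Index the coordinates from $0$, and ignore those above $q$, which can only increase the loss. Put $\epsilon=1/(1+h^2)$, $M=n\epsilon/q$ and $\omega=1/(10\sqrt q)$. Draw $\mu_1,\ldots,\mu_q$ independently with density $\omega^{-1}\cos^2(\pi x/(2\omega))$ on $[-\omega,\omega]$, so that $\|\mu\|\le0.1$. Given $\mu$, draw positive instances $\mathbf z_1,\ldots,\mathbf z_n$ independently with

$$\Pr[\mathbf z=\mathbf e_0/h]=\epsilon h^2,\qquad\Pr\big[\mathbf z=(\sigma\mathbf e_j-\mathbf e_0)/\sqrt2\big]=\frac{\epsilon(1+\sigma\mu_j)}{2q}\quad(1\le j\le q,\ \sigma=\pm1).$$

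Another $n$ rounds will be appended in Step 4.

*Step 1: the average loss.* Consider any distribution on these vectors with mass $p_0$ on $\mathbf e_0/h$, and with mass $p_j>0$ and mean sign $\nu_j$ on the $j$-th pair. Put

$$Y=v_0+\sqrt2,\qquad\beta_j=\frac{p_j}{p_j+2\lambda},\qquad P=\frac12\sum_{j\ge1}p_j(1-\beta_j\nu_j^2).$$

A long vector has unregularized loss $(Y-\sigma v_j)^2/4$. Completing squares shows that the average loss is

$$f(\mathbf v)=\frac\lambda2v_0^2+\frac{p_0}{2h^2}(v_0-h)^2+\frac P2Y^2+\frac14\sum_{j\ge1}(p_j+2\lambda)(v_j-\beta_j\nu_jY)^2.\tag{17}$$

At the minimizer, $v_j=\beta_j\nu_jY$, and $v_0$ is the average of $0$, $h$ and $-\sqrt2$ with weights $\lambda$, $p_0/h^2$ and $P$.

*Step 2: the learner's excess loss.* Let $f_\mu$ be the average loss under the sampling distribution. Here $p_0/h^2=\epsilon$, $p_j=\epsilon/q$, $P\le\epsilon/2$ and $\lambda\le2\epsilon/q$. So all $\beta_j$ equal one number $\beta\ge1/5$, independent of $\mu$, and the minimizer has $Y=Y_\mu\ge2h/7$. By Eqn. (17),

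$$f_\mu(\mathbf v)-\min f_\mu\ge\frac\epsilon2(Y-Y_\mu)^2+\frac\epsilon{4q}\sum_{j\ge1}(v_j-\beta Y\mu_j)^2.$$

Define $\hat\mu_j=v_j/(\beta Y)$ if $Y\ge h/7$, and $\hat\mu=\mathbf 0$ otherwise. We use the second term in the former case and the first term in the latter. Since $\epsilon h^2\ge1/2$, both give

$$f_\mu(\mathbf v)-\min f_\mu\ge10^{-4}\|\hat\mu-\mu\|^2/q.\tag{18}$$

We use the van Trees inequality (Gill and Levit 1995) in the following form. Take a smooth one-parameter family of positive distributions on a finite set, with Fisher information $\mathcal I$. Take a smooth prior density $\varphi$ on a compact interval that vanishes at the endpoints. Then every estimator has mean squared error at least $1/(\mathbb E\,\mathcal I+\int\varphi'^2/\varphi)$.

Our prior has $\int\varphi'^2/\varphi=\pi^2/\omega^2\le1000q$. One instance carries information $\epsilon/(q(1-\mu_j^2))\le2\epsilon/q$ about $\mu_j$. Apply the inequality to each $\mu_j$, conditionally on the others. By Eqn. (18), the learner's loss $W$ on the $n$ instances satisfies

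$$\mathbb E[W-n\min f_\mu]\ge\sum_{t=0}^{n-1}\frac{10^{-4}}{2t\epsilon/q+1000q}\ge5\cdot10^{-5}\,\frac nM\ln\Big(1+\frac M{500q}\Big).\tag{19}$$

*Step 3: the empirical minimizer.* Let $\hat p_j$, $\hat\nu$, $\hat P$ and $\hat f$ refer to the empirical distribution of the sample. Call the sample *good* if $|\hat p_j/p_j-1|\le0.1$ for $0\le j\le q$ and $\|\hat\nu-\mu\|\le0.1$. For a good sample, $\|\hat\nu\|\le0.2$, $\hat p_0/h^2\in[0.9\epsilon,1.1\epsilon]$ and $\hat P\in[0.43\epsilon,0.55\epsilon]$. By Step 1, the minimizer of $\hat f$ has $-0.54\le v_0\le0.72h$ and $|Y|\le2.14h$. Its squared norm is at most $(0.72^2+0.04\cdot2.14^2)h^2\le D^2$.

Since $np_j\ge M$ for all $j$, the Chernoff bound shows that the conditions on $\hat p$ fail with probability at most $2(q+1)e^{-M/300}$. Condition on counts that satisfy them. The variables $\xi_j=\sqrt{n\hat p_j}(\hat\nu_j-\mu_j)$ are independent, and $\mathbb Ee^{s\xi_j}\le e^{s^2/2}$ by Hoeffding's lemma. Averaging over $s\sim\mathcal N(0,1/2)$ gives $\mathbb Ee^{\xi_j^2/4}\le\sqrt2$. If $\|\hat\nu-\mu\|>0.1$, then $\sum_j\xi_j^2>0.009M$. Markov's inequality therefore gives

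$$\Pr[\text{not good}]\le2(q+1)e^{-M/300}+2^{q/2}e^{-M/500}\le10^{-5}/M.\tag{20}$$

The last step holds for a large enough $C_1$, because $M\ge C_1q/2$.

*Step 4: completing the stream.* If the sample is good, append $n$ copies of $(\mathbf 0,-1)$. Each is paired with all $n$ positive instances, so each has loss $\hat f$. The total loss is $2n\hat f$, whose minimizer has norm at most $D$ and value at most $n\le L$. The regret is at least $W-n\min\hat f$.

Otherwise, append the positive instances $-\mathbf z_1,\ldots,-\mathbf z_n$. The total loss is then even and convex, so $\mathbf 0$ minimizes it, with value $n\le L$. The regret is at least $W-n$.

In both cases we have a $(D,L)$-stream. Since $\mathbb E\min\hat f\le\mathbb E\min f_\mu$, Eqns. (19) and (20) give

$$\mathcal R\ge10^{-5}\,\frac nM\Big[5\ln\Big(1+\frac M{500q}\Big)-1\Big].$$

Let $x=n/(q^2h^2)\ge10^6$. Then $M/(500q)\ge x/1000\ge\sqrt x$ and $n/M\ge qh^2$, which proves the lemma. □

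**Theorem 7.** *There is a universal constant $c>0$ such that, whenever $m\ge2$, $T\ge2$, $0\le\lambda\le1$, $D\ge|\alpha|$ and $\alpha^2\lambda\le L\le\alpha^2T$,*

$$c\,K\ln(1+B/K)\le\mathcal R\le C\,K\ln(1+B/K).$$

*Proof.* The upper bound is Theorem 4. For the lower bound, let $h=\min\{D,1/\sqrt\lambda\}\ge1$. Eqn. (5) gives

$$K\lesssim\min\{mh^2,1/\lambda\},\qquad B\lesssim\min\{h^2+h\sqrt L,\ T,\ \sqrt{L/\lambda}\}.$$

If $L\le8C_1h^2$, then $\Lambda(K,B)\le B\lesssim b_0$, and Lemma 5 applies. Otherwise take

$$n=\lfloor L/4\rfloor\ge L/8,\qquad q=\Big\lfloor\min\Big\{m-1,\ \frac1{\lambda h^2},\ \frac1h\sqrt{\frac n{C_1}}\Big\}\Big\rfloor\ge1.$$

These values satisfy the hypotheses of Lemma 6. They also satisfy $h\sqrt n\gtrsim B$ and $qh^2\gtrsim\min\{K,B\}$. Since $x=\sqrt n/(qh)\ge2$, we have $x^2\ge1+x$, and so

$$\mathcal R\gtrsim\Lambda(qh^2,h\sqrt n)\gtrsim\Lambda(\min\{K,B\},B)\ge(\ln2)\,\Lambda(K,B).$$

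The last step uses $\Lambda(B,B)=B\ln2$ and Eqn. (6). □

**Remark:** The range of $L$ is natural. By Eqn. (4), every stream with an active round has $TL^*-nc_d$ between $\alpha^2\lambda/(2\theta)$ and $\alpha^2T/2$. We do not claim a matching lower bound for $m=1$, $\lambda>1$ or $D<|\alpha|$.

## Comparisons with Previous Bounds

Take $|\alpha|$ of order one, $\lambda\le1$ and $1\le D\le1/\sqrt\lambda$. On the ball of radius $D$, the gradient bound is of order $D$ and the exp-concavity parameter is of order $1/D^2$. Table 1 evaluates the earlier guarantees with these constants.

**Table 1:** Orders of the regret bounds

| Method | Regret | Needs a norm bound |
|---|---|---|
| AUCRO (Shen, Yang, and Gao 2020) | $D^2+D\sqrt{TL^*}$ | yes |
| Strong convexity (Hazan, Agarwal, and Kale 2007) | $(D^2/\lambda)\ln T$ | yes |
| Exp-concavity (Hazan, Agarwal, and Kale 2007) | $mD^2\ln T$ | yes |
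| Unbounded losses (Jacobsen and Cutkosky 2023) | $D^2\sqrt T$, up to logarithms | no |
| Algorithm 1 | $K\ln(1+B/K)$, with $K\asymp\min\{mD^2,1/\lambda\}$ | no |

The small-loss and universal methods cited above refine the argument of the logarithm, or attain several rows at once, but keep these coefficients. For example, let $\lambda=T^{-1/3}$, $D=T^{1/6}$, $m\ge T^{1/3}$ and $L\asymp T$. Each earlier row is then of order at least $T^{2/3}$, whereas the minimax regret is $\Theta(T^{1/3}\ln T)$.

## Conclusion

We have determined the minimax regret of online AUC optimization with a reject option in the range of Theorem 7. Not knowing the horizon, the norm or the loss of the best predictor costs only a constant factor. Like Eqn. (1), our results concern the square surrogate, and we have not evaluated the algorithm empirically. It remains open whether the same adaptive rate can be attained in $O(m^2)$ time per round.
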